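\documentclass[onecolumn,amsmath,amssymb]{revtex4}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\pf}{\smallskip\noindent\emph{Proof.}\ }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Hydrogen-like poles of the exclusive queueing process with
probabilistic hopping just above its maximal current}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For deterministic hopping, the dynamics of the exclusive queueing process
(EQP) is governed by a single square root. We ask which singularities occur
in the divergent phase when the hopping is probabilistic. We treat the
parallel update with hopping probability $0<p<1$ and service probability
$\beta\ge\beta_c=1-\sqrt{1-p}$, when the arrival probability exceeds its
critical value by $\eps\to0$. For each fixed $n=0,1,2,\dots$, we prove that
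the generating function of the probability of the empty chain has a simple
real pole at $\log z=(2\eps^2/p)[1-m^2/(4n+3)^2+o(1)]$, where $m=3$ for
$\beta>\beta_c$ and $m=1$ for $\beta=\beta_c$. This Rydberg series comes
from a Coulomb potential produced by the finite-size correction to the
current.
\end{abstract}

\maketitle

\section{Introduction}

The totally asymmetric exclusion process (TASEP) is a standard model of
transport with excluded volume \cite{BE}. Classical queueing models ignore
this effect and only count the customers. The exclusive queueing process
(EQP) \cite{A,Y,AY} combines the two: its customers are TASEP particles, who
join the end of a line and walk to the server.

The stationary state of the EQP is known exactly \cite{AY}. For
deterministic hopping, Arita and Schadschneider also found the
time-dependent state \cite{AS1,AS2}. They pointed out that the generating
functions of all their observables contain the same square root. For
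probabilistic hopping, the dynamics has been studied by domain wall
arguments and simulations \cite{AS1,AS3,AS4}. We ask what happens to the
singularities in that case if the queue is overloaded. To our knowledge,
this question has not been raised in the literature.

The model is defined on sites $1,2,\dots$, with the server at site 1. In one
time step the following moves are made in parallel. With probability
$\alpha$ a particle enters directly behind the last one, or at site 1 if the
chain is empty. A particle at site $k\ge2$ hops with probability $p$ if site
$k-1$ is empty. A particle at site 1 leaves with probability $\beta$. We
start from the empty chain $\emptyset$ and study
\begin{equation}
 G(z)=\sum_{t\ge0}P_t(\emptyset)z^t .
\end{equation}

Put $q=\sqrt{1-p}$ and $\beta_c=1-q$. For $\beta\ge\beta_c$, the queue
diverges when $\alpha$ exceeds the maximal current $\alpha_c=(1-q)/2$ of the
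TASEP \cite{AY}. We write
\begin{equation}\label{scale}
 \alpha=\alpha_c+\eps,\qquad z=\exp(2\eps^2E/p).
\end{equation}
For $p=1$ one has $G=(1-\Lambda)/(1-z)$, where \cite{AS2}
\begin{equation}\label{Lambda}
 \Lambda=\frac{1-(1-\alpha)(1-\beta)z-
 \sqrt{[1-(1-\alpha)(1-\beta)z]^2-4\alpha(1-\alpha)\beta z^2}}
 {2(1-\alpha)\beta z}.
\end{equation}
In the divergent phase this $G$ is regular up to the branch point. For
$\beta=1$ the branch point lies at $E=1+o(1)$. We show that for $p<1$ more
and more poles appear before $E=1$ as $\eps\to0$. Let
\begin{equation}\label{levels}
 E_n=1-\frac{\nu^2}{(n+3/4)^2}\quad(n=0,1,2,\dots),\qquad
 \nu=\begin{cases}3/4&(\beta>\beta_c),\\1/4&(\beta=\beta_c).\end{cases}
\end{equation}

\head{Theorem.}
\emph{Fix $0<p<1$, $\beta_c\le\beta\le1$, $M>0$, and $E_*\in(0,1)$ different
from all $E_n$. For sufficiently small $\eps>0$, $G$ is meromorphic in the
disc $|z|<\exp(2\eps^2E_*/p)$. In the window
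\begin{equation}\label{window}
 -M<\operatorname{Re}E<E_*,\qquad|\operatorname{Im}E|<M,
\end{equation}
it has one pole $z_n$ for each $E_n<E_*$, and no other poles. These poles
are real and simple, and
\begin{equation}
 \log z_n=\frac{2\eps^2}{p}\,[E_n+o(1)]\qquad(\eps\to0).
\end{equation}
For $\beta>\beta_c$, where $E_0=0$, we have $z_0-1=\eps^{5/2+o(1)}$. For
fixed small $\eps$, $z_0^tP_t(\emptyset)$ has a finite positive limit as
$t\to\infty$.}
\medskip

The mechanism is as follows. A TASEP of length $\ell$ carries an excess
current of order $1/\ell$, an effect of the type described in \cite{KM}. The
queue therefore feels a constant outward drift and an inward drift inversely
proportional to its length. In the corresponding Schr\"odinger operator, the
product of the two drifts is an attractive Coulomb potential. The diffusion
with these drifts is well known. It occurs for polling systems \cite{CPR}
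and DNA bubbles \cite{FM}, and its Coulomb spectrum is given in
\cite{Lin,FM}. Our task is to derive it from the EQP and to show that its
levels give true poles of $G$. The second point does not follow from a
diffusion limit. The EQP is not reversible, and all poles but the first lie
outside the disc of convergence.

In Sec.~\ref{sec:rec} we express the EQP as a maximum over paths. We derive
the diffusion limit in Sec.~\ref{sec:diff}, and show in Sec.~\ref{sec:mem}
that the queue forgets its microscopic state. The poles are determined in
Sec.~\ref{sec:poles}, and Sec.~\ref{sec:concl} contains concluding remarks.
Estimates on last-passage percolation are collected in the Appendix.

\section{Exact recursion}\label{sec:rec}

From now on $0<p<1$ and $\beta\ge\beta_c$ are fixed. Geometric variables
take the values $1,2,\dots$, and their parameter is the success probability.
The letters $c,C$ denote positive constants that may change from line to
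line. We set
\begin{equation}
 \kappa=\frac1{1-q}=\frac1{2\alpha_c},\qquad
 \sigma^2=\frac{1-\alpha_c}{\alpha_c^2}=2\kappa(2\kappa-1).
\end{equation}

Number the particles $0,1,2,\dots$. Let $g_i$ be the gap between the arrival
times of particles $i-1$ and $i$, and let $A_i=g_1+\dots+g_i$. Particle $i$
is free to leave site $k$ once it has reached $k$ and, if $k\ge2$, its
predecessor has left $k-1$. It then needs $w_i(k)$ further steps. The
variables $g_i$, $w_i(1)$ and $w_i(k)$ $(k\ge2)$ are independent and
geometric, with parameters $\alpha$, $\beta$ and $p$.

The \emph{profile} $h_i(x)$ is the time from the arrival of particle $i$
until it leaves site $x$. It is defined up to the entry site, and it is
positive and strictly decreasing. Particle $i$ enters directly behind the
largest $x$ with $h_{i-1}(x)\ge g_i$. Iterating the hopping rule from there
gives
\begin{equation}\label{rec}
 h_i(x')=\max_{x\ge x'-1,\ h_{i-1}(x)\ge g_i}
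 \Big[h_{i-1}(x)-g_i+\sum_{k=x'}^{x+1}w_i(k)\Big].
\end{equation}
We stop this Markov chain at the first index $K$ with $g_K>h_{K-1}(1)$, when
a particle finds the system empty. Put
\begin{equation}
 F_z(h)=\EE_h[z^{A_K};K<\infty],\qquad B(z)=\EE F_z(h_0),
\end{equation}
where in $B$ the initial profile consists of the single value
$h_0(1)=w_0(1)$. Arrivals to an empty system form a renewal process, and one
occurs at time $t+1$ with probability $\alpha P_t(\emptyset)$. Hence
\begin{equation}\label{GB}
 G(z)=\frac1{[1-(1-\alpha)z]\,[1-B(z)]} .
\end{equation}

A \emph{path} with $n$ rows is a sequence of sites $x_0,\dots,x_n\ge1$ with
$x_i\le x_{i-1}+1$. In row $i$ it occupies the cells $(i,k)$ with
$x_i\le k\le x_{i-1}+1$. In the coordinates $(i,i-k)$ these cells form an
up-right lattice path. Its \emph{partial weight} $W_i$ is the sum of
$w-\kappa$ over its cells in the first $i$ rows, and its weight is $W_n$.
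Define
\begin{equation}
 H_i(x)=h_i(x)+\kappa x,\qquad Y_i=\max_xH_i(x),\qquad S_i=2\kappa i-A_i .
\end{equation}
We call $Y_i$ the \emph{level}, and set $Y_i=0$ for $i\ge K$. By
Eq.~\eqref{rec},
\begin{equation}\label{lpp}
 H_n(x)=\max\,[H_0(x_0)+W_n]+S_n .
\end{equation}
The maximum runs over paths that end at $x$ and are \emph{admissible}:
\begin{equation}\label{adm}
 H_0(x_0)+W_i+S_{i+1}\ge\kappa(x_i+2)\qquad(0\le i<n).
\end{equation}

A maximizing path is called a \emph{geodesic}. It is optimal up to each of
its cells, since improving an initial part preserves admissibility. Thus
$x_i\le Y_i/\kappa$ along a geodesic, and two geodesics with a common cell
may exchange their initial parts. Also, increasing one of $g_1,\dots,g_n$ by
one lowers $h_n$ by at least one wherever it remains defined.

\section{Diffusion limit}\label{sec:diff}

We first replace the condition \eqref{adm} by a fixed wall. Let $W^\ell(n)$
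be the maximal weight of a path with $n$ rows in the \emph{strip}
$1\le x_i<\ell$. A translated strip that avoids site 1 has the law of such a
strip with $\beta=p$. Note that $p>\beta_c$.

\head{Lemma 1.}
\emph{If $\ell\to\infty$ and $n/\ell^2\to s>0$, then
$W^\ell(n)/\ell\to-\nu\sigma^2s/\kappa$ in probability.}

\pf The recursion \eqref{rec}, without gaps and restricted to $x<\ell$,
describes the open parallel-update TASEP on $\ell$ sites with entry
probability 1. Thus $W^\ell(n)/n\to j_\ell=1/J_\ell-2\kappa$ as
$n\to\infty$, where $J_\ell$ is the stationary current. This current is
known \cite{ERS,AY}:
\begin{equation}
 \frac1{J_\ell}=1+\frac{c_\ell}{p\,c_{\ell-1}},\qquad
 \sum_{\ell\ge0}c_\ell\xi^\ell=
 \Big[1-\frac p{2\beta}\Big(1+p\xi-\sqrt{(1+p\xi)^2-4\xi}\Big)\Big]^{-1}.
\end{equation}
(The index is shifted by one in \cite{AY}, which does not matter here.) The
unique dominant singularity is $\xi=(1+q)^{-2}$. It is a square root for
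$\beta>\beta_c$ and an inverse square root for $\beta=\beta_c$. So
$c_\ell=C(1+q)^{2\ell}\ell^{-2\nu}[1+\mathrm{const}/\ell+O(\ell^{-2})]$, and
\begin{equation}
 j_\ell=-\frac{\nu\sigma^2}{\kappa\ell}+O(\ell^{-2}).
\end{equation}

Subadditivity gives $\EE W^\ell(n)\ge nj_\ell$. The maximum over paths from
site 1 to site 1 is superadditive with the same growth rate, so its mean is
at most $j_\ell$ per row. By (A2) of the Appendix, both ends of a maximizer
of $W^\ell(n)$ can be joined to site 1 in additional rows, with mean loss at
most $2\eta\ell$ for any given $\eta>0$. Therefore
\begin{equation}\label{mean}
 \EE W^\ell(n)=nj_\ell+o(\ell).
\end{equation}

Next, the variance of the maximal weight in a translated strip is at most
$C(n+\ell)$. Indeed, the geometric law satisfies
$\operatorname{Var}f(w)\le C\,\EE[f(w+1)-f(w)]^2$, and this inequality
tensorizes. Raising one $w$ by one raises the maximum by at most one. If it
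raises the maximum at all, the cell afterwards lies on every maximizer. The
law of $w+1$ has a bounded density with respect to that of $w$. The variance
is thus at most $C$ times the largest number of cells in a path.

Cut the $n$ rows into $k$ equal blocks. Let $\xi_1,\dots,\xi_k$ be their
maximal weights divided by $\ell$. The difference
$\sum\xi_j-W^\ell(n)/\ell$ is nonnegative, and its mean tends to zero by
Eq.~\eqref{mean}. By (A1) with $\theta=\ell^{-2/3}$, all moments of the
positive part of $\xi_j$ tend to zero. Hence $\EE|\xi_j|\le C/k$ for large
$\ell$. The strip contains three disjoint translated strips of width
$\lfloor\ell/4\rfloor$. Chebyshev's inequality in each gives
$\PP(\xi_j<-t)\le[C/(kt^2)]^3$, so $\EE\xi_j^4\le C/k^2$. By H\"older's
inequality, $\EE\xi_j^2\le Ck^{-4/3}$. The variance of $\sum\xi_j$ is
therefore at most $Ck^{-1/3}$, and we let $k\to\infty$.
\epf

In the rest of this section and in the next, $\lambda\to\infty$ is a scale
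for the level, and $\eps\lambda/(1-\alpha_c)\to b\in[0,\infty)$. Then
$S_{\lfloor s\lambda^2/\sigma^2\rfloor}/\lambda$ converges to
$bs+\omega_s$, where $\omega$ is a standard Brownian motion.

\head{Lemma 2.}
\emph{The following statements hold for arbitrary initial profiles.}

(i) \emph{If $Y_0/\lambda\to x\in[0,\infty)$, then
$Y_{\lfloor s\lambda^2/\sigma^2\rfloor}/\lambda$ converges in law, locally
uniformly in $s$, to the solution of
\begin{equation}\label{sde}
 dX=(b-\nu/X)\,ds+d\omega,\qquad X_0=x,
\end{equation}
absorbed at zero. Jointly, $K\sigma^2/\lambda^2$ converges to the absorption
time.}

(ii) \emph{If $Y_0/\lambda\to\infty$, then
$\min_{i\le s\lambda^2}(Y_i-Y_0-S_i)/\lambda\to0$ in probability for each
$s$.}

(iii) \emph{For all $a,s>0$ and large $\lambda$,
$\EE\,e^{a(Y_0-Y_i)/\lambda}$ is bounded uniformly in $\lambda$, $h_0$ and
$i\le s\lambda^2$.}

\pf Let $x>0$, $\delta\ll\eta\ll x$ and $n=\lfloor\delta\lambda^2\rfloor$.
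We claim that on the event $\max_{i\le n}|S_i|\le\eta\lambda$, up to
vanishing probability,
\begin{gather}
 -C\delta\lambda\le Y_i-Y_0-S_i\le o(\lambda)\qquad(i\le n),\label{win1}\\
 Y_n,\ h_n(1)=Y_0+S_n-\frac{\nu\sigma^2\delta\lambda}{x}\,[1+O(\eta)].
 \label{win2}
\end{gather}
The constants are locally uniform in $x>0$. Put
$\ell_\pm=\lfloor(x\pm3\eta)\lambda/\kappa\rfloor$.

By (A1) with $\theta=\lambda^{-2/3}$ and a union bound over starting rows,
all paths in these rows of the strip $\ell_+$ have weight at most
$\lambda^{3/4}$, up to vanishing probability. Geodesics stay in this strip
until the level exceeds $(x+2\eta)\lambda$. By Eq.~\eqref{lpp}, it never
does. This gives the upper bound in Eq.~\eqref{win1}, and also
$Y_n\le Y_0+S_n+W^{\ell_+}(n)$.

For the lower bounds let $j=\lfloor\eta'\lambda\rfloor$, with $\eta'$
arbitrarily small. There is a site $\bar x$ with $h_0(\bar x)\ge j$ and
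$H_0(\bar x)\ge Y_0-\kappa j$. To find it, move $j$ sites from a maximizer
of $H_0$ towards the server, or stay at the maximizer if this is impossible.
Take a maximizer in the strip $\ell_-$, omitting the first and last
$O(\lambda)$ rows. In these rows use (A2) to join $\bar x$ to its start and
its end to site 1. With probability arbitrarily close to one, each
connection loses less than $j/2$.

The first connection is admissible. It does not go beyond
$\max(\bar x,\ell_-)+O(1)$, and $S_i=o(\lambda)$ during it. The partial
weights of the maximizer are at least $-C\delta\lambda$, by Lemma~1 and the
bound $\lambda^{3/4}$ on its remaining part. So the rest of the path is
admissible too. This gives Eq.~\eqref{win1}, and Lemma~1 for $\ell_\pm$
gives Eq.~\eqref{win2}.

Apply the claim to successive windows, and let $\delta\to0$ and then
$\eta\to0$. While the rescaled level stays in a compact subset of
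$(0,\infty)$, it is tight and each limit solves Eq.~\eqref{sde}. Near zero
we use only $Y_i\le Y_0+S_i+o(\lambda)$, which holds for $i<K$ as long as
the level is below $\lambda$. Since $Y_i>0$ for $i<K$, the chain has stopped
by the time $S$ falls slightly below $-Y_0$. If $Y_0/\lambda$ is small, this
happens quickly and at small levels with high probability. This proves (i).

For (ii), repeat the lower bound with a translated strip of width
$D\lambda$. Choose it within distance $O(D\lambda)$ of $\bar x$ and below
the site $Y_0/\kappa-D\lambda$. The loss is at most
$Cs\lambda/D+O(\eta'\lambda)$, and we let $D\to\infty$.

By (i) and (ii), for every $\eta$ there is a $\delta$ such that, from any
profile, the level drops by $\lambda$ within $\delta\lambda^2$ rows with
probability at most $\eta$. The number $Z$ of successive such drops in
$s\lambda^2$ rows then satisfies $\PP(Z\ge k)\le2^k\eta^{k-s/\delta}$. Since
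profiles are strictly decreasing, $Y_i\ge Y_{i-1}-Cg_i$. The total drop is
thus at most $2\lambda(Z+1)+C\sum_ig_i\mathbf 1\{Cg_i>\lambda\}$. The
exponential moments of the last sum on the scale $\lambda$ tend to one.
Taking $\eta$ small proves (iii).
\epf

\section{Loss of memory}\label{sec:mem}

We now show that the future of a long queue depends, in total variation,
only on its approximate level. Coalescence of geodesics was used for the
mixing of the open TASEP in \cite{Schmid}. Here the wall moves and depends
on the weights. We force coalescence by planting an unusually heavy path.
That such a path discourages disjoint geodesics is an idea familiar from
upper-tail problems, see e.g.\ \cite{GHZ}.

\head{Lemma 3.}
\emph{Fix $0<c_0<C_0$. Run two copies of the chain, with initial levels in
$[c_0\lambda,C_0\lambda]$ and the same $g$ and $w$, for
$n=\lfloor\lambda^{3/2}\rfloor$ rows. For large $\lambda$, with probability
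at least $\lambda^{-1/4}$, any two geodesics across these rows have a common
cell, whether they belong to the same copy or not.}

\pf Choose small $\delta$ and $\eta$, and then a large power of two $i_0$.
With $\chi$ from the Appendix, define $R$ by
\begin{equation}
 \frac{4R^{3/2}}{3\sqrt{\chi n}}=\frac15\log\lambda .
\end{equation}
Then $R$ is of order $\sqrt\lambda\,(\log\lambda)^{2/3}$. With probability
bounded below, we have $g_i=1$ for $i\le i_0$, and
\begin{equation}\label{gaps}
 S_i\ge-i^{0.6},\qquad|S_n-S_i|\le(n-i)^{0.6}+\sqrt\lambda\qquad(i\le n).
\end{equation}
Fix such gaps. Let $m\in[\delta n/2,\delta n]$ be a power of two, and put
$x_c=\lfloor c_0\lambda/(2\kappa)\rfloor$. For each copy we build paths in
three stages.

In the first $m$ rows we go from a maximizer $x_0$ of $H_0$ to $x_c$. At the
rows $i=i_0,2i_0,4i_0,\dots,m$ we pass through
$\lfloor x_0+(x_c-x_0)(i/m)^{2/3}\rfloor$. These points have distance at
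least $ci^{2/3}$ from both $1$ and $Y_0/\kappa$. Between them we use (A3),
keeping at least half this distance. Up to row $i_0$ we take a fixed path
whose cells avoid site 1, and require $w\ge\kappa$ on it. Then
$W_i\ge-Ci^{1/3}$, with $C$ independent of $i_0$. The path is admissible in
the first $i_0$ rows because $g_i=1$. It is admissible afterwards because
$i^{2/3}$ dominates $i^{1/3}$ and $i^{0.6}$.

In the next $n-2m$ rows we use (A4) to go from $x_c$ to $x_c$ with weight at
least $R$. Here Eq.~\eqref{adm} holds with a margin of order $\lambda$.

In the last $m$ rows we use the first construction backwards, twice. One
path goes to site 1, and the other to
$x_+=\lfloor[Y_0+S_n+(1-\delta)R]/\kappa\rfloor$. The last $i_0$ rows cost
at most a constant, so each path loses $O(\sqrt\lambda)=o(R)$. Both stay
below $x_+-c(n-i)^{2/3}+O(1)$, and are admissible by Eq.~\eqref{gaps}.

All our requirements are increasing events in $w$. There are
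$O(\log\lambda)$ uses of (A3), each with probability at least $1-\eta$. By
Harris's inequality, the whole construction succeeds with probability at
least
\begin{equation}\label{good}
 \lambda^{-1/5-O(\delta+\eta)} .
\end{equation}
In each copy, the geodesics to site 1 and to the last site of $h_n$ then
have weight at least $(1-2\delta)R$, by Eq.~\eqref{lpp}.

Suppose that in addition two geodesics are disjoint. By planarity, one of
them occupies smaller sites than the other in every row. By exchanging
initial parts, we can replace the lower one by a geodesic of its copy that
ends at site 1 and lies weakly below it. Likewise we replace the upper one
by a geodesic that ends at the last site and lies weakly above it. We obtain
two disjoint paths of weight at least $(1-2\delta)R$, and the upper one
avoids site 1. By (A1), both lie in a strip of width $O(\lambda)$ except
with probability $Ce^{-c\sqrt\lambda}$.

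The probability that two increasing events occur on disjoint sets of
independent variables is at most the product of their probabilities
\cite{BK}. We apply (A1) with $\theta$ of order $\sqrt{R/n}$, so that
$\theta^2\lambda=o(\log\lambda)$. The lower path exists with probability at
most $\lambda^{-c_1}$, where $c_1>0$ does not depend on $\delta$ or $\eta$.
For the upper path, the sharp form of (A1) with $\theta=2\sqrt{R/(\chi n)}$
gives $\lambda^{-1/5+O(\delta)}$. For small $\delta$ and $\eta$, the product
is negligible compared with \eqref{good}.
\epf

\head{Lemma 4.}
\emph{For $0<c_0<C_0$ and $s,\eta>0$ there is a $\rho>0$ with the following
property for large $\lambda$. If two initial levels lie in
$[c_0\lambda,C_0\lambda]$ and differ by at most $\rho\lambda$, then the two
laws of $h_{\lfloor s\lambda^2\rfloor}$ differ by at most $\eta$ in total
variation.}

\pf It suffices to get the bound $O(\eta)$ after $2n$ rows, where
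$n=\lfloor\delta\lambda^2\rfloor$ and $\delta$ is small.

First consider two copies that use the same $g$ and $w$ in rows
$n+1,\dots,2n$. Suppose that their levels stay between fixed positive
multiples of $\lambda$. These rows contain of order $\sqrt\lambda$ blocks as
in Lemma~3. Except with probability $e^{-c\lambda^{1/4}}$, the conclusion of
that lemma holds in at least two blocks. Fix one geodesic to row $2n$ in
each copy. In the earlier block, these two meet at a cell $(i,k)$. In the
later block, every other geodesic meets the fixed geodesic of its own copy.
It can therefore be rerouted through $(i,k)$.

The two final profiles are thus obtained by applying the same function to
the single numbers $h_i(k)$ and $h_i'(k)$. The value of this function at
site 1 is strictly increasing. Consequently
\begin{equation}\label{one}
 h_{2n}(1)=h'_{2n}(1)\quad\Longrightarrow\quad h_{2n}=h'_{2n}.
\end{equation}

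We now use the first $n$ gaps to match the values at site 1. Let
$d=\lfloor\eta\sqrt n\rfloor$. Starting from $g^{(0)}=g$, obtain $g^{(j+1)}$
from $g^{(j)}$ by adding one to one of the first $n$ gaps, chosen with
probability proportional to its size. Given their sum, independent geometric
variables are uniformly distributed over the compositions of the sum. This
P\'olya step preserves uniformity. For $j\le d$, the laws of $g^{(j)}$ and
$g$ therefore differ in total variation as much as those of $A_n+j$ and
$A_n$, that is, by $O(\eta)$.

Run both initial profiles with every $g^{(j)}$, $0\le j\le d$, using the
same $w$. Choose $\delta$ and then $\rho$ so small that
$(C\delta+\rho)\lambda\le\eta d$. With probability $1-O(\eta)$,
Eqs.~\eqref{win1} and \eqref{win2} hold over these $2n$ rows for $j=0$ and
$j=d$. By monotonicity, all the levels then stay in a fixed range.

The values $h^{(j)}_{2n}(1)$ are $d+1$ distinct integers, and so are the
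values $h'^{(j)}_{2n}(1)$. By Eq.~\eqref{win2}, all of them lie in one
interval of length $[1+O(\eta)]d$. Hence all but $O(\eta d)$ values are
common to the two lists. A union bound gives \eqref{one} for all $(d+1)^2$
pairs, so the corresponding profiles coincide. For a uniformly random $j$,
the two final laws therefore differ by $O(\eta)$. Replacing $g^{(j)}$ by $g$
costs another $O(\eta)$.
\epf

\section{Poles}\label{sec:poles}

From now on $\lambda=(1-\alpha_c)/\eps$, so that $b=1$, and we write
$X=Y/\lambda$. For $N=\lfloor s\lambda^2/\sigma^2\rfloor$,
Eq.~\eqref{scale} and $\alpha_c(1-\alpha_c)=p/4$ give
$z^{A_N}\to e^{Es/2}$. This convergence holds in every $L^r$, $r<\infty$,
locally uniformly in $E$.

We recall the solution of the limiting problem \cite{Lin}. The semigroup
$\mathcal P_s$ of the diffusion \eqref{sde}, killed at zero, is self-adjoint
for the measure $e^{2X}X^{-2\nu}dX$. Conjugation by $e^{-X}X^\nu$ turns $-2$
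times its generator into the radial hydrogen operator
\begin{equation}
 -\frac{d^2}{dX^2}+\frac{\nu(\nu+1)}{X^2}-\frac{2\nu}X+1 ,
\end{equation}
with boundary behavior $X^{\nu+1}$. Its spectrum below 1 consists of the
simple eigenvalues
\begin{equation}
 E_n'=1-\frac{\nu^2}{(n+\nu)^2}\qquad(n\ge1).
\end{equation}

For $\operatorname{Re}E<0$, let $F(E,X)$ be the expectation of $e^{Es/2}$ at
the absorption time $s$. It is the bounded solution of
$F''+2(1-\nu/X)F'+EF=0$ with $F(E,0)=1$. With $k=\sqrt{1-E}$ and Tricomi's
function $U$,
\begin{equation}\label{F}
 F(E,X)=\frac{\Gamma(\nu+1-\nu/k)}{\Gamma(2\nu+1)}\,
 e^{-(1+k)X}(2kX)^{2\nu+1}\,U(\nu+1-\nu/k,\,2\nu+2,\,2kX).
\end{equation}
This is meromorphic in $\operatorname{Re}E<1$, with simple poles at the
$E'_n$. There $U$ is proportional to a Laguerre polynomial. Each residue is
therefore nonzero for small $X>0$.

Enlarging the window \eqref{window} slightly, we may assume that no $E'_n$
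lies on its boundary.

\head{Lemma 5.}
\emph{For small $\eps$, $F_z$ is meromorphic in $|z|<\exp(2\eps^2E_*/p)$,
with values in the bounded functions of $h$. In the window it has one simple
real pole near each $E_n'<E_*$, converging to $E'_n$, and no other poles.
Away from the $E'_n$, locally uniformly in $E$, it is bounded uniformly in
$h$ and $\eps$, and $F_z(h)\to F(E,x)$ whenever $X(h)\to x>0$.}

\pf We use a compactness argument in the style of \cite{Ans}. Choose $a>1$
with $1-(a-1)^2>E_*$, and $0<s<2\pi/M$. Give functions of the profile the
norm $\|f\|=\sup_he^{aX(h)}|f(h)|$, and put
\begin{equation}
 T_Ef(h)=e^{-Es/2}\,\EE_h[z^{A_N}f(h_N);K>N],\qquad T=T_0 .
\end{equation}
By Lemma~2(iii) and the Cauchy--Schwarz inequality, $\|T\|$ is bounded and
$\|T_E-T\|\to0$ locally uniformly. For the same reason,
$f_z(h)=\EE_h[z^{A_K};K\le N]$ is bounded in norm. For $|z|<1$, $F_z$ is the
unique bounded solution of
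\begin{equation}\label{res}
 (1-e^{Es/2}T_E)F_z=f_z .
\end{equation}

We have $\EE e^{-a(s+\omega_s)}=e^{-[1-(a-1)^2]s/2}$. By Lemma~2(ii) and
(iii), there are thus $X_*$ and $\varrho<e^{-E_*s/2}$ such that
$\|\mathbf 1_{X>X_*}T\|\le\varrho$ for small $\eps$. We take
$\varrho>e^{-s/2}$. Only finitely many profiles have $X\le X_*$. The kernel
of $e^{Es/2}T_E$ is dominated by its value at $|z|$. Throughout the disc,
this operator is therefore the sum of a finite-rank operator and one of norm
less than one. The analytic Fredholm theorem gives the meromorphic
continuation.

Suppose that $\eps\to0$, $\|f\|=1$ and $\|Tf-\zeta f\|\to0$, where
$|\zeta|>\varrho$. By Lemma~4, $Tf$ is asymptotically an equicontinuous
function of $X$ on compact subsets of $(0,\infty)$. By Lemma~2(i), it is
small near $X=0$. Along a subsequence, $f$ therefore converges locally
uniformly to a function $\varphi(X)$, and
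$\mathcal P_s\varphi=\zeta\varphi$. On $X>X_*$ we have
$e^{aX}|f|\le\varrho/|\zeta|+o(1)$. The norm of $f$ is thus attained on
$X\le X_*$, and $\varphi\ne0$.

Moreover $|\varphi|\le e^{-aX}$, and $|\varphi|\le CX$ by comparison with
Brownian motion with drift. So $\varphi$ is square integrable for
$e^{2X}X^{-2\nu}dX$. It follows that $\zeta$ is one of the numbers
$\zeta_n=e^{-E_n's/2}$. Since $\zeta-T$ has Fredholm index zero, its inverse
exists and is uniformly bounded on compact subsets of $\{|\zeta|>\varrho\}$
that avoid the $\zeta_n$.

The spectral projection of $T$ near $\zeta_n$ has rank at most one.
Otherwise there would be unit vectors $f_1,f_2$, with $f_2$ at distance at
least $1/2$ from $\mathbb Cf_1$, such that
\[
 Tf_1=\zeta_nf_1+o(1),\qquad Tf_2=\zeta_nf_2+\mu f_1+o(1)
\]
along a subsequence, for some constant $\mu$. Pass to limits
$\varphi_1,\varphi_2$ as above. Self-adjointness forces $\mu=0$, and
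simplicity gives $\varphi_2=\mu'\varphi_1$. Then $f_2-\mu'f_1$ is an
approximate eigenvector of norm at least $1/2$ with limit zero. We have just
excluded this.

By analytic perturbation theory, $T_E$ has at most one eigenvalue
$\zeta_n(E)$ near $\zeta_n$. It is simple, analytic in $E$, and tends to
$\zeta_n$ uniformly. The equation $e^{Es/2}\zeta_n(E)=1$ has a single simple
root in the window, close to $E'_n$. By Eq.~\eqref{res}, $F_z$ has at most
one simple pole near $E_n'$, and it is uniformly bounded away from these
points. The pole is real by conjugation symmetry.

For $\operatorname{Re}E<0$, Lemma~2(i) gives $F_z(h)\to F(E,x)$. Vitali's
theorem extends this to the rest of the window. The contour integrals around
$E'_n$ therefore converge to those of \eqref{F}, so the pole is present.
\epf

It remains to pass from long queues to the empty chain. Let $\tau_y$ be the
first $i$ with $Y_i\ge y$ or $i=K$. Let $\pi(y)=\PP(\tau_y<K)$, for the
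initial profile used in $B$. We apply Lemma~2(i) with $y$ as the scale. From
any profile, $\tau_y\le y^2$ has probability bounded below, so
\begin{equation}\label{exit}
 \sup_h\PP_h(\tau_y>i)\le Ce^{-ci/y^2}\qquad(C\le y\le\lambda).
\end{equation}
The same lemma gives $\pi(2y)\ge c\pi(y)$, and hence $\pi(y)\ge cy^{-C}$.

By (A1) for a single row, with $\theta=y^{-1/2}$, an overshoot
$Y_{\tau_y}>y+y^{3/4}$ has probability at most $Cy^2e^{-y^{1/4}}$. This is
negligible compared with every power of $\pi(y)$. For $b=0$, the scale
function of Eq.~\eqref{sde} is $X^{2\nu+1}$. Consequently
\begin{equation}\label{ratio}
 \frac{\pi(2y)}{\pi(y)}\to2^{-(2\nu+1)}
 \qquad(y\to\infty,\ y/\lambda\to0).
\end{equation}

Take $y=\eta\lambda$ with $\eta$ small, and write $\tau=\tau_y$. By
Eq.~\eqref{exit}, for any given $C_1$ we can choose $\eta$ so small that
\begin{equation}\label{expA}
 \sup_h\EE_h\,e^{C_1\eps^2A_\tau}\le2 .
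\end{equation}
The Markov property and analytic continuation then give, throughout the
disc,
\begin{equation}\label{split}
 1-B(z)=\EE[1-z^{A_\tau}]+\EE\big[z^{A_\tau}(1-F_z(h_\tau));\tau<K\big].
\end{equation}
So $B$ and $G$ are meromorphic there. In the window, $B$ has at most one
simple pole near each $E'_n$, and no others. By Eq.~\eqref{GB}, we must find
the zeros of $1-B$.

\head{The case $\beta>\beta_c$.}
Here $E_n'=E_n$ for $n\ge1$. Equation \eqref{ratio} gives
$\pi(y)=\eps^{5/2+o(1)}$. By Eq.~\eqref{expA} and H\"older's inequality, the
last term of Eq.~\eqref{split} is $o(\eps^2)$ away from the $E_n'$.

Apply Eqs.~\eqref{exit} and \eqref{ratio} at the level $\min(i^{0.49},y)$.
This gives $\PP(\tau>i)\le Ci^{-1.2}$, uniformly in $\eps$. So $\tau$ and
$A_\tau$ are bounded in $L^{1.1}$. With Eq.~\eqref{expA} and H\"older's
inequality we obtain $\EE[z^{A_\tau}-1]=\EE A_\tau\log z+o(\eps^2)$, where
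$1\le\EE A_\tau\le C$. Hence
\begin{equation}\label{limE}
 \frac{p\,[B(z)-1]}{2\eps^2\,\EE A_\tau}\longrightarrow E
\end{equation}
locally uniformly away from the $E_n'$.

The poles of $B$ are invisible in this limit, but they are present. Indeed,
the residue of $B$ at a pole of $F_z$ is
$\EE[z^{A_\tau}\operatorname{Res}F(h_\tau);\tau<K]$, with real $z>1$. We
take residues in the variable $E$. For small $\eta$, Lemma~5 shows that
$\operatorname{Res}F(h)$ has a fixed sign and stays away from zero on
$\eta\le X(h)\le2\eta$. It is bounded elsewhere, and overshoots are
negligible. So the residue of $B$ is nonzero.

By Eq.~\eqref{limE}, $1-B$ has winding number zero on a small circle around
$E_n$, $n\ge1$. It has one simple pole inside, and therefore exactly one
zero. It also has exactly one zero near $E_0=0$, and none elsewhere in the
window. These zeros are simple, and real by symmetry.

At $z=1$, Eq.~\eqref{split} shows that $1-B(1)$ is positive and of order
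$\pi(y)$, because $F(0,\eta)<1$. By Eq.~\eqref{limE}, $dB/dz$ is of order
one near $E=0$. Hence $z_0-1=\eps^{5/2+o(1)}$.

\head{The case $\beta=\beta_c$.}
Now $2\nu+1=3/2$. By Eq.~\eqref{ratio}, $y^2\pi(y)$ grows geometrically
along dyadic levels. Summing Eq.~\eqref{exit} over these levels gives
$\EE\tau\le Cy^2\pi(y)$, with $C$ independent of $\eta$. For
$t=C_1\eps^2$, write
\[
 e^{tA_\tau}-1=\sum_{i=1}^{\tau}(e^{tg_i}-1)\,e^{t(A_\tau-A_i)} .
\]
The Markov property and Eq.~\eqref{expA} yield
$\EE|z^{A_\tau}-1|\le C\eps^2\EE\tau\le C\eta^2\pi(y)$. Away from the
$E'_n$, Eq.~\eqref{split} and Lemma~5 therefore give
\begin{equation}
 \frac{1-B(z)}{\pi(y)}=1-F(E,\eta)+O(\eta^2)+o(1)\qquad(\eps\to0).
\end{equation}

The differential equation excludes a term linear in $X$ in $F(E,X)$. The
expansion of $U$ at zero then gives
\begin{equation}
 1-F(E,\eta)=-\frac{\Gamma(-3/2)}{\Gamma(3/2)}\,(2k\eta)^{3/2}\,
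 \frac{\Gamma\!\left(\frac54-\frac1{4k}\right)}
      {\Gamma\!\left(-\frac14-\frac1{4k}\right)}+O(\eta^2).
\end{equation}
The coefficient of $\eta^{3/2}$ has simple zeros at $1/k=4n+3$, $n\ge0$,
which are the $E_n$. It has simple poles at $1/k=4n+1$, $n\ge1$, which are
the $E_n'$.

Draw small circles around these points, and choose first $\eta$ and then
$\eps$ small. In the window, $1-B$ has no zeros outside the circles. Around
$E_n$ it has winding number one and no pole, hence one simple real zero.
Around $E_n'$ it has winding number $-1$ and at most one simple pole, hence
no zero.

\medskip
In both cases $E_0<E'_1$. The series $B$ has nonnegative coefficients, so by
Pringsheim's theorem it converges beyond $z_0$. Since $B(z_0)=1$ and the law
of $A_K$ is aperiodic, the renewal theorem applied to Eq.~\eqref{GB} shows
that $z_0^tP_t(\emptyset)$ has a finite positive limit. This completes the
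proof of the Theorem.

\section{Concluding remarks}\label{sec:concl}

We have located the poles of $G$ near $z=1$ for $0<p<1$ and
$\beta\ge\beta_c$, in the limit of small overload. They form the Rydberg
series \eqref{levels}, which accumulates at $E=1$. For $p=\beta=1$, this is
the position of the branch point of Eq.~\eqref{Lambda}. The number of poles
is unbounded as $\eps\to0$. The polynomial coefficients of any algebraic
equation for $G$ would therefore need unbounded degree.

The first pole has a direct meaning for the queue. For $\beta>\beta_c$, the
probability of an empty chain decays only on the time scale
$\eps^{-5/2+o(1)}$, which is longer than the diffusive scale $\eps^{-2}$. At
$\beta=\beta_c$ the decay rate is asymptotically $16\eps^2/(9p)$.

Our result concerns each fixed $n$ as $\eps\to0$. We have not proved that
there are infinitely many poles at a fixed $\eps$, and we have not
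classified poles outside the window \eqref{window}. We have also not treated
$\beta<\beta_c$, where the current has no correction of order $1/\ell$. It
would be interesting to know how the high levels behave at a finite
overload.

\appendix

\section{Results on last-passage percolation}

A \emph{free} path may use all sites of $\mathbb Z$, and all its variables
$w$ have parameter $p$. Away from site 1, free and ordinary paths are the
same. Put $\chi=q(1+q)/(1-q)^3$. The main text uses the following four
statements.

\head{(A1)}
For small $\theta>0$, the probability that some path in the strip $\ell$,
starting at a given row and having at most $n$ rows, has weight at least $R$
is at most
\[
 C\exp(-\theta R+C\theta^2\ell+C\theta^3n).
\]
For paths whose cells avoid site 1, $C\theta^3$ can be replaced by
$\chi\theta^3/12+C\theta^5$.

\head{(A2)}
For each $\eta>0$ there is a $C_\eta$ with the following property for large
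$\ell$. Any two sites of a strip of width $\ell$ are joined by a random path
in the strip with $\lceil C_\eta\ell\rceil$ rows and
$\EE\max_i(-W_i)\le\eta\ell$. The path stays within distance $C_\eta$ of the
interval between the two sites.

\head{(A3)}
For $\eta,c_2,C_2>0$ there is a $C_3$ with the following property for large
$m$ and $|x-x'|\le C_2m^{2/3}$. With probability at least $1-\eta$, there is
a free path with $m$ rows from $x$ to $x'$ that stays within $c_2m^{2/3}$ of
the straight segment and has all $W_i\ge-C_3m^{1/3}$.

\head{(A4)}
Let $n$ be of order $\lambda^{3/2}$, and $R^{3/2}/\sqrt n$ of order
$\log\lambda$. With probability at least
$\exp[-(\frac43+o(1))R^{3/2}/\sqrt{\chi n}]$, there is a free path with $n$
rows from 0 to 0 with $W_n\ge R$, $\max|x_i|=o(\lambda)$ and
$\max(-W_i)=o(\lambda)$.
\medskip

We begin with a martingale version of an identity of Rains \cite{Rains},
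following the probabilistic proof in \cite{EJS}. Let $u=e^\theta$ and
$t=O(\theta)$. Let $Z$ be an auxiliary walk whose increments
$I_x=Z(x+1)-Z(x)$ are independent and geometric with parameter $1-qe^t$.
Given one row $w$, put
\[
 Z'(x)=\max_{x'\le x+1}[w(x')+\dots+w(x+1)+Z(x')],\qquad D_x=Z'(x)-Z(x+1).
\]
Then
\[
 Z'(x)-Z'(x-1)=w(x+1)+(I_x-D_{x-1})^+,\qquad D_x=w(x+1)+(D_{x-1}-I_x)^+ .
\]

Suppose that $D_{x-1}$ is geometric with parameter $1-qe^{-t}$. Then
$\min(I_x,D_{x-1})$ has parameter $p$ and is independent of $I_x-D_{x-1}$.
The displayed pair therefore has the law of $(I_x,D_{x-1})$. For free paths
the assumption holds because $D$ is the stationary solution of its
recursion. For ordinary paths with $\beta=\beta_c$ and $t=0$ it holds
because $D_0=w(1)$. By induction, the increments of $Z'$ up to any site $L$
have the law of those of $Z$, and are independent of $D_L$.

Let $v=1/\EE u^{-I}$ and $v'=\EE u^D$. For paths with $n$ rows that start in
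a fixed interval of at most $\ell$ sites, define
\[
 \psi_n=(vv')^{-n}v^L\,\EE_Z\max\big[v^{-x_0}u^{\sum w+Z(x_n)-Z(L)}\big].
\]
This does not depend on $L$ once $L$ exceeds all possible $x_n$. The
preceding paragraph shows that $\psi_n$ is a martingale. Doob's $L^2$
inequality on blocks of $\theta^{-2}$ sites gives
$\psi_0\le C(1+\theta^2\ell)$.

Let $\Phi$ be the cumulant generating function of a centered geometric
variable with parameter $1-q$. Its third derivative at zero is $\chi$. We
have $\log v=\kappa\theta+\Phi(t)-\Phi(t-\theta)$ and
$\log v'=\kappa\theta+\Phi(\theta-t)-\Phi(-t)$. Keeping a single path in
$\psi_n$ gives
\[
 \log\psi_n\ge\theta W_n
 +(x_n-x_0)\big[\Phi''(0)\theta(t-\theta/2)+O(\theta^3)\big]
 -n\Big[\frac\chi3\big(t^3+(\theta-t)^3\big)+O(\theta^5)\Big].
\]

We apply the maximal inequality for nonnegative martingales. The choice
$t=0$ proves (A1) for $\beta=\beta_c$, and by monotonicity for larger
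$\beta$. The choice $t=\theta/2$ gives its sharp form. The choices
$\theta=m^{-1/3}$ and $t=\theta/2\pm\theta$ give, for free paths from a
fixed site,
\begin{equation}\label{trans}
 \PP\Big(\frac{W_i}{m^{1/3}}+c\,\frac{|x_i-x_0|}{m^{2/3}}\ge R
 \text{ for some path and some }i\le m\Big)\le Ce^{-R}.
\end{equation}
By symmetry, the same bound holds backwards from a fixed endpoint. Hence,
except with probability $Ce^{-R}$, a path with $m$ rows, given endpoints and
weight at least $-Rm^{1/3}$ satisfies
\begin{equation}\label{tube}
 W_i\ge-2Rm^{1/3},\qquad|x_i-x_0|\le CRm^{2/3}\qquad(i\le m).
\end{equation}

For the lower bounds we use Johansson's theorems \cite{J1,J2}. Let
$\mathcal W(m,d)$ be the maximal weight of a free path with $m$ rows and
displacement $d$. In our notation they state the following. For $|t|<1$,
\[
 \frac1m\,\EE\mathcal W(m,\lfloor tm\rfloor)\to-\frac qp\,(1-\sqrt{1-t})^2 .
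\]
If $d/m^{2/3}\to t$, then $\mathcal W(m,d)/(\chi m)^{1/3}$ converges in law
to $\Xi-Ct^2$, where $\Xi$ has the GUE Tracy--Widom distribution. Its tails
satisfy $\PP(\Xi>r)=e^{-(4/3+o(1))r^{3/2}}$ and
$\PP(\Xi<-r)\le Ce^{-cr^3}$ \cite{TW}.

For (A2), take $t$ small and then $m$ large, so that
$\EE\mathcal W(m,d)\ge-Ct^2m$ for $d=0,\pm\lfloor tm\rfloor$. Over about
$2\ell/t$ rows, concatenate such maximizers, first moving to the target and
then staying there. A bounded number of fixed steps at the ends corrects
remainders and keeps these pieces away from the walls. By the law of large
numbers, $\EE\max_i(-W_i)\le Ct\ell+o(\ell)$. To fill any remaining
$O(\ell)$ rows, use pieces with $d=0$ and larger $m$; since
$\mathcal W(m,0)$ has mean $o(m)$, their loss is arbitrarily small. Each
piece remains within a distance depending only on $\eta$. This distance need
not equal the constant in the number of rows: in (A2), $C_\eta$ denotes a
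separate constant at each occurrence.

For (A3), cut the straight segment into $k$ pieces with about $m'=m/k$ rows.
For large $k$, each displacement is at most $m'^{2/3}$. The maximizer of
each piece has weight at least $-k^{1/3}m'^{1/3}$ and satisfies
Eq.~\eqref{tube} with $R=k^{1/3}$, except with probability $o(1/k)$. The
concatenation stays within $Ck^{-1/3}m^{2/3}$ of the segment, and its
partial weights are at least $-3km^{1/3}$. Now fix $k$ large enough.

For (A4), fix a large $r$. Cut the rows into
$k\simeq(R/r)^{3/2}/\sqrt{\chi n}$ pieces of length $m\simeq n/k$, so that
$kr(\chi m)^{1/3}\ge R$. As $k$ is of order $\log\lambda$, we have
$m^{2/3}\log\log\lambda=o(\lambda)$. With probability tending to
$\PP(\Xi>r)$, the maximizer of a piece has weight at least
$r(\chi m)^{1/3}$ and satisfies Eq.~\eqref{tube} with $\log\log\lambda$ in
place of $R$. The pieces are independent. Multiplying their probabilities
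and letting $r\to\infty$ proves (A4).

\end{document}
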